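\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[shortlabels]{enumitem}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prb}{\mathbb{P}}
\newcommand{\Ex}{\mathcal{E}}
\newcommand{\Rad}{\widehat{\mathcal{R}}}

\title{Sharp Rates for Denoising Score Matching:\\ Sample Reuse, Noise Level and Ambient Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the worst-case statistical error of denoising score matching (DSM) when each of $n$ training samples is reused with $m$ Gaussian noise draws. For score models with $k$ parameters and $\beta$ derivatives, and data of intrinsic dimension $d_*>2\beta$ in $\R^d$, Birrell recently bounded the excess risk by $O(\sqrt{k/(nm)}+\mathrm{polylog}(n)\,n^{-\beta/d_*})$. We prove upper and lower bounds that agree up to constants, jointly in $n$, $m$, $k$ and the noise level $\sigma$, at every suitably regular data distribution. They show the following. 1) At fixed noise the exact order is $n^{-1/2}+\min\{k\log(ek),nm\}^{1/2-\beta/d}(nm)^{-1/2}$. Both terms of the earlier bound improve, and the exponents involve only the ambient dimension. 2) For large models, reuse stops helping at $m\asymp\max\{(n\sigma^{d_*})^{-2/d_*},(n\sigma^{d_*})^{d/(2\beta)-1}\}$. 3) We also find the minimax error over all adaptive, randomized training algorithms that evaluate the model at $O(nm)$ inputs. One antithetic pair per sample removes the first branch of the threshold, while no algorithm removes the second. Thus sample reuse transfers the curse of dimensionality from the training set to the number of noise draws.
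\end{abstract}

\section{Introduction}\label{sec:intro}
In this work we determine how much can be gained by reusing training samples in denoising score matching (DSM) \cite{vincent,song}. Let $X_1,\dots,X_n\sim P$ be samples in $\R^d$ and let $Y_{i,j}\sim N(0,I_d)$, $i\le n$, $j\le m$, with all variables independent. Write $N\coloneqq nm$ and $\widehat E[h]\coloneqq N^{-1}\sum_{i,j}h(X_i,Y_{i,j})$. A generic independent pair is denoted by $(X,Y)$.

Fix a noise level $\sigma\in(0,1]$ and a score model $f_\theta:\R^d\to\R^d$, $\theta\in\Theta$. After its $\theta$-independent part is removed, the DSM loss $|f_\theta(x+\sigma y)+y/\sigma|^2$ becomes
\begin{align}\label{eq:loss}
g_\theta(x,y)\coloneqq|f_\theta(x+\sigma y)|^2+2\sigma^{-1}y\cdot f_\theta(x+\sigma y)\,.
\end{align}
With $L(\theta)\coloneqq\E[g_\theta(X,Y)]$ and $\widehat L(\theta)\coloneqq\widehat E[g_\theta]$, we study two errors:
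\begin{align}
&\textbf{Uniform law of large numbers (ULLN):}&&\Delta\coloneqq\sup_{\theta\in\Theta}|\widehat L(\theta)-L(\theta)|\,,\\
&\textbf{Stochastic optimization:}&&\Ex(\hat\theta)\coloneqq L(\hat\theta)-\min_\Theta L\,,\quad\hat\theta\in\operatorname*{arg\,min}_\Theta\widehat L\,.
\end{align}

Birrell \cite[Theorem 4.1]{birrell26} used a generalized McDiarmid inequality to treat such problems with unbounded models and unbounded data. Suppose the model has $\beta$ derivatives in its input and is Lipschitz in $k$ parameters, and the data have intrinsic dimension $d_*>2\beta$. His result gives, at fixed noise and with high probability,
\begin{align}\label{eq:birrell}
\Ex(\hat\theta)=O\Big(\sqrt{k/N}+\mathrm{polylog}(n)\,n^{-\beta/d_*}\Big)\,.
\end{align}
(Our $\beta$ is his $k'+1$.) We ask how far \eqref{eq:birrell} can be improved, either by a better analysis or by a better use of the auxiliary noise.

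The answer is expressed through two effective model sizes,
\begin{align}\label{eq:uv}
u\coloneqq\min\{n,\ \sigma^{-d_*},\ k\log(ek)\}\,,\qquad v\coloneqq\min\{N,\ k\log(ek/\sigma)\}\,,
\end{align}
and four error terms,
\begin{equation}\label{eq:T}
\begin{aligned}
T_1&\coloneqq u^{-(\beta-1)/d_*}\sqrt{\frac un}\,,&
T_2&\coloneqq\frac{u^{-\beta/d_*}}{\sigma}\sqrt{\frac uN}\,,\\
T_3&\coloneqq\frac{\sigma^{\beta-1}}{(1\vee\sigma^{d_*}v)^{\beta/d}}\sqrt{\frac vN}\,,\qquad&
T_4&\coloneqq\frac{\sigma^{\beta-1}}{(1\vee\sigma^{d_*}N)^{\beta/d}}\sqrt{1\wedge\frac{k\log(eN/\sigma)}{N}}\,.
\end{aligned}
\end{equation}
The term $T_1$ is the error due to the training set. The terms $T_2$ and $T_3$ are the Monte Carlo errors at spatial scales above and below $\sigma$, respectively. Below scale $\sigma$ the noised data are $d$-dimensional, which explains the exponent in $T_3$. The term $T_4$ is what remains of the Monte Carlo error under the best possible algorithm. We set $\Psi\coloneqq T_1+T_2+T_3$.

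\subsection{Summary of the Main Results}
\begin{enumerate}
\item Theorem \ref{thm:upper} shows that $\E[\Delta]\lesssim\Psi$ and $\E[\Ex(\hat\theta)]\lesssim1\wedge\Psi$, with constants independent of $n,m,k,\sigma$. Both the model and the data may be unbounded.
\item Theorem \ref{thm:lower} shows that both bounds are attained, for all $n,m,k,\sigma$. This holds at every admissible data distribution that gives mass $O(r^{d_*})$ to balls of radius $r$.
\item Theorem \ref{thm:query} identifies $T_1+T_4$ as the minimax excess risk over all algorithms that evaluate the model at $O(N)$ inputs.
\item Corollary \ref{cor:fixed} gives the optimal replacement for \eqref{eq:birrell} in the multi-timestep setting of \cite{birrell26}. Corollary \ref{cor:threshold} gives the amount of reuse that large models need. It depends only on $n\sigma^{d_*}$ and is smallest when that quantity equals one.
\item Proposition \ref{prop:example} shows that the error $N^{-\beta/d}$ occurs even for one-dimensional Gaussian data and a convex model that contains the exact score.
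\end{enumerate}

\subsection{Related Works}
The closest works are \cite{birrell25,birrell26}, which give upper bounds under sample reuse. Intrinsic-dimension rates for suitably chosen neural networks appear in \cite{oko,yakovlev,chakraborty}. In particular, \cite{chakraborty} gives a sufficient number of Monte Carlo draws, which is a power of $n$ whose exponent grows with the ambient dimension. For random features and Gaussian data, \cite{george} computes asymptotic learning curves at $m=1$ and $m=\infty$. The effect of repeated noisy views on the recovery of a hidden direction is studied in \cite{rwang}. We are not aware of earlier lower bounds in $m$ for general smooth models, or of matching bounds jointly in $n,m,k,\sigma$. Table \ref{table} gives a comparison.

\begin{table}[h]
\centering\small
\caption{Results on DSM with reused training samples.}\label{table}
\begin{tabular}{|l|l|l|l|}
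\hline
Work&Models&Noise draws&Type of result\\
\hline\hline
This paper&smooth, Lipschitz in $\theta$&any number&matching bounds, all $\sigma\le1$\\
\cite{birrell26}&smooth, Lipschitz in $\theta$&any number&upper bound, fixed noise\\
\cite{chakraborty}&ReLU networks&sufficiently many&upper bound\\
\cite{george}&random features&$m=1$ or $m=\infty$&exact limit as $d\to\infty$\\
\hline
\end{tabular}
\end{table}

Two effects contained in \eqref{eq:T} are known in other forms. First, Gaussian smoothing at a fixed bandwidth restores the rate $n^{-1/2}$ for empirical measures \cite{goldfeld}. Second, the variance of DSM diverges as $\sigma\to0$, and control variates or antithetic noise counteract this \cite{zwang,songkingma,meng}.

Our proofs also borrow several classical ideas. The upper bounds use dyadic decompositions and a splitting into shells, as in the study of empirical measures \cite{fournier,weedbach}. Planting many poor hypotheses to defeat an empirical minimizer goes back to Birg\'e and Massart \cite{birge}. Hidden random signs and interpolation control variates are Bakhvalov's methods for randomized quadrature; see \cite{novak}. We also use Assouad's method \cite{tsybakov}, and a tent-function parameterization of the kind used for Lipschitz widths \cite{petrova}. The main new ingredient is Lemma \ref{lemma:bumps}. At any scale, it provides vector-valued bumps that can be rotated without changing the population loss, although the empirical loss changes by the largest possible order.

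\section{ULLN Mean Bounds via Multiscale Interpolation}\label{sec:upper}
Throughout, $\beta\ge2$ is an integer and $d_*$ is a real number with $2\beta<d_*\le d$. We write $B(x,r)$ for a closed Euclidean ball and set $B_R\coloneqq B(0,R)$.

\begin{assumption}\label{as:data}
The distribution $P$ has finite moments of all orders. It is concentrated on a Borel set $\mathcal X_*$ such that, for all $r,R>0$, the set $\mathcal X_*\cap B_R$ can be covered by at most $(1+C_*R/r)^{d_*}$ balls of radius $r$.
\end{assumption}

\begin{assumption}\label{as:model}
The set $\Theta$ is the closed unit ball of a norm $\|\cdot\|$ on $\R^k$, and each $f_\theta$ is $C^\beta$. For constants $M\ge1$, $q\ge0$ and all $z,\theta,\theta'$,
\[
\max_{0\le t\le\beta}|D^tf_\theta(z)|\le M(1+|z|)^q\,,\qquad|f_\theta(z)-f_{\theta'}(z)|\le M(1+|z|)^q\|\theta-\theta'\|\,.
\]
\end{assumption}

Derivatives are measured in operator norm. Constants $c,C>0$, and those implied by $\lesssim$ and $\asymp$, depend only on $d,d_*,\beta,M,q,C_*$, on bounds for finitely many moments of $P$, and on the constant $C_0$ of Assumption \ref{as:frostman} when that is in force.

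Define the two scales
\[
r_0\coloneqq u^{-1/d_*}\in[\sigma,1]\,,\qquad r_1\coloneqq\sigma(1\vee\sigma^{d_*}v)^{-1/d}\in(0,\sigma]\,.
\]
Then $T_1=r_0^{\beta-1}\sqrt{u/n}$, $T_2=\sigma^{-1}r_0^\beta\sqrt{u/N}$ and $T_3=\sigma^{-1}r_1^\beta\sqrt{v/N}$. The following elementary facts are checked in Appendix \ref{app:scales}.

\begin{lemma}\label{lemma:scales}
\begin{enumerate}[(a)]
\item We have $u\lesssim k\log(e/r_0)$. If $u=k\log(ek)$, the reverse bound also holds.
\item We have $v\asymp\min\{N,k\log(e/r_1)\}$.
\item If $n\wedge v\le\sigma^{-d_*}$, then $T_3\lesssim T_1$. If $N\le\sigma^{-d_*}$, then $T_4\lesssim T_1$.
\end{enumerate}
\end{lemma}

\subsection{A Rademacher Complexity Bound for Smooth Parametric Families}
For $r\in(0,1]$, the \emph{$r$-cubes} are the sets $r(j+[0,1)^d)$, $j\in\mathbb Z^d$. On each $r$-cube, let $\Pi_rF$ be the tensor-product Lagrange interpolant of $F$ at a rescaled copy of a fixed grid with $d$ nodes per axis. This operator is bounded in the supremum norm and reproduces polynomials of degree less than $d$. By Taylor's theorem, on each $r$-cube $Q$,
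\begin{align}\label{eq:interp}
\sup_Q|\Pi_rF|\lesssim\sup_Q|F|\,,\qquad\sup_Q|F-\Pi_rF|\lesssim r^t\sup_Q|D^tF|\quad(1\le t\le d)\,.
\end{align}
Given points $z_1,\dots,z_N$, weights $b\in\R^N$ and independent uniform signs $\varepsilon_i$, define
\[
\Rad_b(F)\coloneqq\E_\varepsilon\sup_{\theta\in\Theta}\Big|\frac1N\sum_{i=1}^N\varepsilon_ib_iF_\theta(z_i)\Big|\,,\qquad|b|_N\coloneqq\Big(\frac1N\sum_{i=1}^Nb_i^2\Big)^{1/2}\,.
\]
Sums over $r$ always range over $\{1,\frac12,\frac14,\dots\}$.

\begin{lemma}\label{lemma:chain}
Let $S\coloneqq\{z_i:b_i\ne0\}$.
\begin{enumerate}[(a)]
\item Suppose that $|F_\theta|\le a\le1$ and $|F_\theta-F_{\theta'}|\le\|\theta-\theta'\|^{1/2}$ on $S$. Suppose also that the vectors $(b_iF_\theta(z_i))_i$ lie in a subspace of dimension at most $D$. Then
\[
\Rad_b(F)\lesssim a\,|b|_N\sqrt{\min\{D,k\log(e/a)\}/N}\,.
\]
Here the $z_i$ may belong to any set.
\item Let $z_i\in\R^d$, and let $M_r$ be the number of $r$-cubes that meet $S$. Suppose that $|F_\theta|\le1$ and $|F_\theta-F_{\theta'}|\le\|\theta-\theta'\|^{1/2}$ within distance $\sqrt d$ of $S$. Suppose also that $|F_\theta-\Pi_rF_\theta|\le\omega(r)$ on $S$, where $r^d\le\omega(r)\le r$ and $\omega(2r)\le2^d\omega(r)$. Then
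\[
\Rad_b(F)\lesssim\frac{|b|_N}{\sqrt N}\sum_r\omega(r)\sqrt{\min\{M_r,k\log(e/r)\}}\,.
\]
\end{enumerate}
\end{lemma}
\begin{remark}
Part (b) chooses between smoothness and parameter counting separately at each scale. This is the source of the improvement on $\sqrt{k/N}$.
\end{remark}
\begin{proof}
(a) The vectors have length at most $a|b|_N\sqrt N$, and the projection of $\varepsilon$ onto the subspace has mean length at most $\sqrt D$. The Cauchy--Schwarz inequality gives the bound involving $D$.

For $t\le1$, the ball $\Theta$ has a $t^2$-net of size at most $(3/t^2)^k$, and this induces a $t$-net of the family in the supremum norm on $S$. Dudley's entropy integral therefore gives
\[
\Rad_b(F)\lesssim\frac{|b|_N}{\sqrt N}\int_0^a\sqrt{k\log(e/t)}\,dt\lesssim a|b|_N\sqrt{k\log(e/a)/N}\,.
\]

(b) On $S$ we have $F_\theta=\Pi_1F_\theta+\sum_{r<1}(\Pi_r-\Pi_{2r})F_\theta$. The term at scale $r$ is bounded by $C\omega(r)$ on $S$, and by \eqref{eq:interp} its H\"older constant in $\theta$ is at most $C$. It is a polynomial of degree less than $d$ in each variable on each $r$-cube. Apply (a) to each term with $D=d^dM_r$, and use $\log(e/\omega(r))\le d\log(e/r)$.
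\end{proof}

\subsection{Upper Bounds for ULLN and Stochastic Optimization}
\begin{theorem}\label{thm:upper}
Under Assumptions \ref{as:data} and \ref{as:model}, let $\bar g_\theta(x)\coloneqq\E[g_\theta(x,Y)]$ and $\bar L(\theta)\coloneqq n^{-1}\sum_i\bar g_\theta(X_i)$. Then
\begin{align}\label{eq:two}
\E\sup_\Theta|\bar L-L|\lesssim T_1\,,\qquad\E\sup_\Theta|\widehat L-\bar L|\lesssim T_2+T_3\,.
\end{align}
Consequently $\E[\Delta]\lesssim\Psi$, and every measurable empirical minimizer satisfies $\E[\Ex(\hat\theta)]\lesssim1\wedge\Psi$.
\end{theorem}
\begin{remark}
The splitting in \eqref{eq:two} is that of \cite[Lemma 3.3]{birrell26}. For $k\ge n$, the term $T_1$ equals $n^{-1/2}$ at $\sigma=1$ and $n^{-(\beta-1)/d_*}$ for $\sigma\le n^{-1/d_*}$. In view of Theorem \ref{thm:lower}, the exponent $\beta/d_*$ in \eqref{eq:birrell} is therefore improvable at fixed noise but unattainable uniformly in the noise.
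\end{remark}
\begin{proof}
\emph{Regularity.} For a $C^2$ map $F$ and $t>0$, Taylor's theorem gives
\[
|DF(z)|\lesssim t^{-1}\sup_{B(z,t)}|F|+t\sup_{B(z,t)}|D^2F|\,.
\]
Taking $F=f_\theta-f_{\theta'}$ and $t=\|\theta-\theta'\|^{1/2}$, we obtain
\begin{align}\label{eq:holder}
|Df_\theta(z)-Df_{\theta'}(z)|\lesssim(1+|z|)^q\|\theta-\theta'\|^{1/2}\,.
\end{align}
Gaussian integration by parts gives
\begin{align}\label{eq:stein}
\bar g_\theta(x)=\E\big[(|f_\theta|^2+2\operatorname{div}f_\theta)(x+\sigma Y)\big]\,.
\end{align}
Hence $|\bar g_\theta|$, $|D^{\beta-1}\bar g_\theta|$ and the $\frac12$-H\"older constant of $\bar g_\theta$ in $\theta$ are at most $C(1+|x|)^C$. Placing further derivatives on the Gaussian kernel gives $|D^d\bar g_\theta(x)|\lesssim\sigma^{\beta-1-d}(1+|x|)^C$.

\emph{Shells and cube counts.} For $\ell\in\mathbb Z^+$, let
\[
A_\ell\coloneqq\{(x,y):x\in\mathcal X_*,\ \ell-1\le|x|\vee|y|<\ell\}\,,\qquad S_\ell\coloneqq(\mathcal X_*\cap B_\ell)+\sigma B_\ell\,.
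\]
By the moment assumption, for every fixed $C$,
\begin{align}\label{eq:shell}
\sum_{\ell\ge1}\ell^C\,\Prb(|X|\vee|Y|\ge\ell-1)^{1/2}\lesssim1\,.
\end{align}
Define
\begin{align}\label{eq:p}
p(r)\coloneqq r^{d_*}\ \text{ for }r\ge\sigma\,,\qquad p(r)\coloneqq\sigma^{d_*}(r/\sigma)^d\ \text{ for }r\le\sigma\,.
\end{align}
Let $r\le1$ and $\rho=r\vee\sigma$. By Assumption \ref{as:data}, $S_\ell$ is covered by $C\rho^{-d_*}$ balls of radius $2\ell\rho$. Each of them meets at most $C(\ell\rho/r)^d$ of the $r$-cubes. Thus
\begin{align}\label{eq:count}
S_\ell\text{ meets at most }C\ell^d/p(r)\text{ of the $r$-cubes.}
\end{align}

\emph{A dyadic sum.} Let $\kappa(r)\coloneqq\min\{r^{-d_*},n,k\log(e/r)\}$ and $t\in\{\beta-1,\beta\}$. We claim that
\begin{align}\label{eq:sum}
\sum_{r\ge\sigma}r^t\sqrt{\kappa(r)}\lesssim r_0^t\sqrt u\,,
\end{align}
and that the restriction $r\ge\sigma$ can be dropped when $u=\min\{n,k\log(ek)\}$. For $r\ge r_0$, use $\kappa(r)\le r^{-d_*}$ and $d_*>2t$. For $r<r_0$, use $\kappa(r)\le n$ if $u=n$. If $u=k\log(ek)$, use $\kappa(r)\le k\log(e/r)$ and Lemma \ref{lemma:scales}(a). In the remaining case $r_0=\sigma$, so \eqref{eq:sum} has no terms with $r<r_0$.

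\emph{The training set error.} Symmetrize and split the sum according to the value of $\ell$ with $\ell-1\le|X_i|<\ell$. To each part apply Lemma \ref{lemma:chain}(b), with the $n$ points $X_i$, indicator weights, $F_\theta=\bar g_\theta/(C\ell^C)$ and
\[
\omega(r)=\min\{r^{\beta-1},\sigma^{\beta-1}(r/\sigma)^d\}\,.
\]
Here $M_r\lesssim\ell^d\min\{r^{-d_*},n\}$ and $\E|b|_n\le\Prb(|X|\ge\ell-1)^{1/2}$. Summing over $\ell$ with \eqref{eq:shell} gives
\[
\E\sup_\Theta|\bar L-L|\lesssim n^{-1/2}\sum_r\omega(r)\sqrt{\kappa(r)}\,.
\]
If $u=\min\{n,k\log(ek)\}$, the unrestricted form of \eqref{eq:sum} bounds this by $CT_1$. Otherwise $u=\sigma^{-d_*}$, and we combine \eqref{eq:sum} with
$\sum_{r<\sigma}\sigma^{\beta-1}(r/\sigma)^dr^{-d_*/2}\lesssim\sigma^{\beta-1}\sqrt u$.

\emph{The Monte Carlo error.} Conditionally on the $X_i$, the $N$ summands of $\widehat L$ are independent and $\widehat L$ has mean $\bar L$. Symmetrize conditionally and split the sum according to the shells $A_\ell$. By \eqref{eq:loss}, each part is a sum of $d+1$ weighted processes at the points $X_i+\sigma Y_{i,j}$. The functions involved are $|f_\theta|^2$ and the coordinates of $f_\theta$, and the weights are bounded by $2\ell\sigma^{-1}1_{A_\ell}$. After division by $C\ell^C$, Lemma \ref{lemma:chain}(b) applies with $\omega(r)=r^\beta$.

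We have $M_r\lesssim\ell^d\min\{1/p(r),N\}$ by \eqref{eq:count}. For $r\ge\sigma$ we also have $M_r\lesssim\ell^dn$, because each relevant point lies within $\sigma\ell$ of some $X_i$. Using \eqref{eq:shell},
\[
\E\sup_\Theta|\widehat L-\bar L|\lesssim\frac1{\sigma\sqrt N}\Big(\sum_{r\ge\sigma}r^\beta\sqrt{\kappa(r)}+\sum_{r<\sigma}r^\beta\sqrt{\min\{1/p(r),N,k\log(e/r)\}}\Big)\,.
\]
The first sum contributes $CT_2$, by \eqref{eq:sum}. In the second sum, the terms with $r<r_1$ total at most $Cr_1^\beta\sqrt v$, by Lemma \ref{lemma:scales}(b). Terms with $r_1\le r<\sigma$ occur only if $p(r_1)=1/v$. Since $d>2\beta$, they total at most $\sum_{r_1\le r<\sigma}r^\beta p(r)^{-1/2}\lesssim r_1^\beta\sqrt v$. This proves \eqref{eq:two}.

Finally, $\Ex(\hat\theta)\le2\Delta$, and $\sup_\Theta|L|\lesssim1$ by \eqref{eq:stein}.
\end{proof}

\section{Lower Bounds for ULLN and Stochastic Optimization}\label{sec:lower}
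Assumption \ref{as:data} says that the dimension of $P$ is at most $d_*$. For lower bounds we require that it is also at least $d_*$.

\begin{assumption}\label{as:frostman}
We have $P(B(x,r))\le C_0r^{d_*}$ for all $x\in\R^d$ and $r>0$.
\end{assumption}

Both assumptions hold for a bounded density on a compact smooth $d_*$-dimensional submanifold, for a Gaussian of rank $d_*$, and for a compactly supported Ahlfors $d_*$-regular probability measure.

\subsection{Bump Functions Adapted to the Data Distribution}
Fix $r\in(0,1]$ and set
\[
\rho\coloneqq r\vee\sigma\,,\qquad\lambda\coloneqq(r/\rho)^d\,,\qquad p\coloneqq p(r)=\lambda\rho^{d_*}\,,\qquad a\coloneqq a_0r^\beta\,.
\]
To a center $z_j$ we attach the $C^\beta$ function
\begin{align}\label{eq:bump}
\varphi_j(z)\coloneqq a\,(1-|z-z_j|^2/r^2)_+^{\beta+1}\,.
\end{align}
The constant $a_0=a_0(d,\beta)\le1/64$ is chosen so that $|D^t\varphi_j|\le1/2$ for $0\le t\le\beta$. For a unit vector $\nu_j$, put
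\[
h_j(x,y)\coloneqq2\sigma^{-1}(\nu_j\cdot y)\varphi_j(x+\sigma y)\,,\qquad\bar h_j(x)\coloneqq\E[h_j(x,Y)]=2\,\E[\nu_j\cdot\nabla\varphi_j(x+\sigma Y)]\,.
\]
Define $h_j'$ and $\bar h_j'$ in the same way from a second unit vector $\nu_j'$. Fix any unit vector $\nu_0$.

\begin{lemma}\label{lemma:bumps}
Suppose Assumptions \ref{as:data} and \ref{as:frostman} hold. There are $J\gtrsim1/p$ centers $z_1,\dots,z_J$ at mutual distance at least $2r$, orthonormal triples $(\nu_0,\nu_j,\nu_j')$, a partition $\mathcal Q$ of $\R^d$ into cubes, and cubes $Q_1,\dots,Q_J\in\mathcal Q$ (not necessarily distinct) with the following properties.
\begin{enumerate}[(a)]
\item $E_P[\bar h_j]=E_P[\bar h_j']=0$.
\item The function $w_j(x)\coloneqq e^{-|x-z_j|/\rho}$ satisfies $E_P[w_j]\lesssim\rho^{d_*}$. For all $x$ and $t\in\{2,4\}$,
\[
|\bar h_j(x)|+|\bar h_j'(x)|\lesssim(a\lambda/\rho)\,w_j(x)\,,\qquad\E|h_j(x,Y)|^t\lesssim(a/\sigma)^t\lambda\,w_j(x)\,.
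\]
\item $P(Q_j)\gtrsim\rho^{d_*}$. For $x\in Q_j$,
\[
-\bar h_j(x)\gtrsim a\lambda/\rho\,,\qquad\operatorname{Var}(h_j(x,Y))\gtrsim(a/\sigma)^2\lambda\,.
\]
\end{enumerate}
The implied constants do not depend on $r$ or $\sigma$.
\end{lemma}

The proof is in Appendix \ref{app:bumps}. We obtain (a) by taking the directions orthogonal to $\E[\nabla\varphi_j(X+\sigma Y)]$. Together with orthogonality to $\nu_0$, this excludes only two dimensions. A distribution of dimension $d_*>2$ cannot concentrate near a plane, so one of the remaining directions satisfies (c).

The next lemma allows $k$ parameters to control of order $k\log(e/r)$ bumps.

\begin{lemma}\label{lemma:code}
Let $\Theta=[-1,1]^k$, with the maximum norm. There is an integer $K_r\gtrsim k\log(e/r)$ such that the following holds for $1\le K\le K_r$. There are $(2a)^{-1}$-Lipschitz functions $\alpha_1,\dots,\alpha_K:\Theta\to[0,\pi]$ that vanish when $|\theta_1|<1/2$. Moreover, every vector in $\{0,\pi\}^K$ equals $\alpha(\theta)=\alpha(-\theta)$ for some $\theta$ with $\theta_1\ge1/2$.
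\end{lemma}
\begin{proof}
Let $D=\lfloor1/(32a)\rfloor\ge2$ and $K_r=\lfloor k\log_2D\rfloor$. Divide $[1/2,1]^k$ into $D^k$ equal cubes, and label them by elements of $\{0,1\}^K$ so that every label is used. Let $U_j$ be the union of the interiors of the cubes whose $j$th bit is $1$. Set
$\alpha_j(\theta)=4\pi D\operatorname{dist}_\infty\big(\theta,(U_j\cup-U_j)^c\big)$.
At the center of a cube, and at its negative, $\alpha$ equals $\pi$ times the label. The Lipschitz constant is $4\pi D\le(2a)^{-1}$.
\end{proof}

\subsection{The Error of the Empirical Minimizer}
\begin{theorem}\label{thm:lower}
Suppose Assumptions \ref{as:data} and \ref{as:frostman} hold. For all $n,m,k\in\mathbb Z^+$ and $\sigma\in(0,1]$ there is a model satisfying Assumption \ref{as:model} with $M=1$, $q=0$ such that, with probability at least $c$,
\[
\Delta\ge c\,\Psi\qquad\text{and}\qquad\Ex(\hat\theta)\ge c\,(1\wedge\Psi)\ \text{ for every minimizer $\hat\theta$ of $\widehat L$.}
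\]
\end{theorem}
\begin{remark}
Together with Theorem \ref{thm:upper}, this gives $\sup\E[\Delta]\asymp\Psi$ and $\sup\E[\Ex(\hat\theta)]\asymp1\wedge\Psi$. The suprema are over models only; the data distribution stays fixed. In particular, the logarithms in \eqref{eq:uv} cannot be removed.
\end{remark}
\begin{proof}
Let $r\in(0,1]$ be a scale satisfying
\begin{align}\label{eq:adm}
n\rho^{d_*}\ge1\,,\qquad Np\ge1\,.
\end{align}
Apply Lemmas \ref{lemma:bumps} and \ref{lemma:code} with $K\coloneqq J\wedge K_r$. Define
\[
\xi_j\coloneqq\widehat E[h_j]\,,\quad\xi_j'\coloneqq\widehat E[h_j']\,,\quad G\coloneqq2\sum_{j\le K}(\xi_j)_+\,,\quad s_1\coloneqq\frac{a\lambda}\rho\sqrt{\frac{\rho^{d_*}}n}\,,\quad s_2\coloneqq\frac a\sigma\sqrt{\frac pN}\,.
\]

\emph{Size of the fluctuations.} Write $\xi_j=U_1+U_2$, where $U_1=n^{-1}\sum_i\bar h_j(X_i)$, and let $V(x)=\operatorname{Var}(h_j(x,Y))$. By Lemma \ref{lemma:bumps}(a) and (c), $\xi_j$ is centered and
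\[
\E[\xi_j^2]=n^{-1}E_P[\bar h_j^2]+N^{-1}E_P[V]\gtrsim s_1^2+s_2^2\,.
\]
The variable $U_1$ is an average of independent centered terms. So is $U_2$, conditionally on the $X_i$. Expanding fourth moments and using Lemma \ref{lemma:bumps}(b), $w_j\le1$ and \eqref{eq:adm}, we find
\begin{align*}
\E[U_1^4]&\le\frac{3E_P[\bar h_j^2]^2}{n^2}+\frac{E_P[\bar h_j^4]}{n^3}\lesssim s_1^4\Big(1+\frac1{n\rho^{d_*}}\Big)\lesssim s_1^4\,,\\
\E[U_2^4]&\le\frac3{N^2}\Big(E_P[V]^2+\frac{E_P[V^2]}n\Big)+\frac{16\,\E[h_j(X,Y)^4]}{N^3}\lesssim s_2^4\Big(1+\frac1{n\rho^{d_*}}+\frac1{Np}\Big)\lesssim s_2^4\,.
\end{align*}
By H\"older's inequality, $2\E[(\xi_j)_+]=\E|\xi_j|\ge\|\xi_j\|_{L^2}^3/\|\xi_j\|_{L^4}^2\gtrsim s_1+s_2$. Hence $\E[G]\gtrsim K(s_1+s_2)$, while the triangle inequality gives $\|G\|_{L^2}\lesssim K(s_1+s_2)$. The Paley--Zygmund inequality now yields
\begin{align}\label{eq:PZ}
\Prb(G\ge\E[G]/2)\ge c\,.
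\end{align}

\emph{The model.} Let $\delta\coloneqq\min\{1/4,\E[G]/3\}$ and
\begin{align}\label{eq:model}
f_\theta\coloneqq\sqrt\delta\,\theta_1\nu_0+\sum_{j\le K}\varphi_j\,\big(\cos\alpha_j(\theta)\,\nu_j+\sin\alpha_j(\theta)\,\nu_j'\big)\,.
\end{align}
The sets $\{\varphi_j>0\}$ are disjoint, so Assumption \ref{as:model} holds with $M=1$, $q=0$. For the same reason, $|f_\theta|^2=\delta\theta_1^2+\sum_j\varphi_j^2$. Setting $\zeta\coloneqq2\sqrt\delta\,\sigma^{-1}\widehat E[\nu_0\cdot y]$ and using Lemma \ref{lemma:bumps}(a), we obtain
\begin{align*}
L(\theta)-L(0)&=\delta\theta_1^2\,,\\
\widehat L(\theta)-\widehat L(0)&=\delta\theta_1^2+\theta_1\zeta+\sum_{j\le K}\big((\cos\alpha_j(\theta)-1)\xi_j+\sin\alpha_j(\theta)\,\xi_j'\big)\,.
\end{align*}
By Lemma \ref{lemma:code}, there is a $\theta^\circ$ with $|\theta_1^\circ|\ge1/2$, $\theta_1^\circ\zeta\le0$ and $\alpha_j(\theta^\circ)=\pi1_{\xi_j>0}$ for all $j$. It satisfies
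\[
\widehat L(\theta^\circ)-\widehat L(0)\le\delta(\theta_1^\circ)^2-|\zeta|/2-G\,.
\]
Comparison with $L(\theta^\circ)-L(0)$ shows that $2\Delta\ge G$.

On the other hand, $\widehat L(\theta)-\widehat L(0)\ge-|\zeta|/2$ whenever $|\theta_1|<1/2$. On the event in \eqref{eq:PZ} we have $G>\delta$. Every minimizer then has $|\hat\theta_1|\ge1/2$, and so $\Ex(\hat\theta)\ge\delta/4$.

\emph{Choice of scale.} It remains to find an $r$ satisfying \eqref{eq:adm} with $K(s_1+s_2)\gtrsim\Psi$. For $r=r_0$ we have $\rho=r_0$, $\lambda=1$ and $p=1/u$. Thus \eqref{eq:adm} holds, $K\gtrsim u$ by Lemma \ref{lemma:scales}(a), and $K(s_1+s_2)\gtrsim T_1+T_2$. By Lemma \ref{lemma:scales}(c), this suffices unless $n\wedge v>\sigma^{-d_*}$.

In that case consider also $r=r_1$, for which $\rho=\sigma$ and $p=1/v$. Again \eqref{eq:adm} holds, $K\gtrsim v$ by Lemma \ref{lemma:scales}(b), and $Ks_2\gtrsim T_3$. Taking the better of the two scales completes the proof.
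\end{proof}

\subsection{The Optimal Error over All Training Algorithms}
Theorem \ref{thm:lower} concerns independent noise and exact minimization. We now allow both to be changed.

An \emph{algorithm with $B$ queries} knows $\Theta$, $\sigma$, the constants in our assumptions, and a reference distribution $P$. It receives $n$ independent samples from an unknown distribution $P'$ with $1/2\le dP'/dP\le2$. It then chooses at most $B$ inputs $z\in\R^d$, adaptively and possibly at random. At each input it is told the entire function
\[
\theta\mapsto\big(f_\theta(z),Df_\theta(z),\dots,D^\beta f_\theta(z)\big)\,.
\]
It has no other access to the model, and it outputs a parameter $\tilde\theta\in\Theta$. Let $\mathcal M(B)$ be the infimum, over such algorithms, of the supremum of $\E[\Ex(\tilde\theta)]$ over $P'$ and over models satisfying Assumption \ref{as:model}. Here $L$ and $\Ex$ are computed under $P'$.

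\begin{theorem}\label{thm:query}
Suppose $P$ satisfies Assumptions \ref{as:data} and \ref{as:frostman}. For all $n,m,k\in\mathbb Z^+$ and $\sigma\in(0,1]$,
\[
\mathcal M(CN)\lesssim T_1+T_4\lesssim\mathcal M(N)\,.
\]
The lower bound $\mathcal M(B)\gtrsim T_1$ holds for every $B$. If $n\sigma^{d_*}\le1$, it is attained by DSM with the single antithetic pair $\pm Y_{i,1}$ for each $X_i$.
\end{theorem}
\begin{remark}
Multiplying $m$ by a constant changes $T_4$ by at most a constant factor, so the two bounds match. The lower bound covers quasi-Monte Carlo noise, importance sampling, implicit score matching \cite{hyvarinen}, and stochastic gradient methods with fresh noise at every step. Only queries are counted; we make no claim about arithmetic cost.
\end{remark}
\begin{proof}
Every admissible $P'$ satisfies Assumption \ref{as:data} with uniform constants. Hence the estimates of Section \ref{sec:upper} apply to it.

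\emph{Upper bound for $n\sigma^{d_*}\le1$.} The antithetic loss has mean $L(\theta)$ and equals
\[
\frac{g_\theta(x,y)+g_\theta(x,-y)}2=\frac{|f_\theta(x+\sigma y)|^2+|f_\theta(x-\sigma y)|^2}2+\int_{-1}^1y\cdot Df_\theta(x+t\sigma y)\,y\,dt\,.
\]
Symmetrize over the $n$ independent pairs $(X_i,Y_{i,1})$, split into the shells $A_\ell$, and move the integral outside the supremum. For each $t$, apply Lemma \ref{lemma:chain}(b) with $\omega(r)=r^{\beta-1}$ to $|f_\theta|^2$ and to the entries of $Df_\theta$, divided by $C\ell^C$. This is allowed by \eqref{eq:interp} and \eqref{eq:holder}. The weights are at most $\ell^21_{A_\ell}$, and the relevant points lie in $S_\ell$.

Since $n\le\sigma^{-d_*}$, \eqref{eq:count} gives $M_r\lesssim\ell^d\min\{r^{-d_*},n\}$ for every $r$, and $u=\min\{n,k\log(ek)\}$. By \eqref{eq:shell} and the unrestricted form of \eqref{eq:sum}, the mean uniform deviation is $O(T_1)$. The same then holds for the mean excess risk.

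\emph{Upper bound for $n\sigma^{d_*}>1$.} Let $r=\sigma(N\sigma^{d_*})^{-1/d}$, so that $p(r)=1/N$, and let $t_\ell=\ell^{d+2}r$. On $A_\ell$, define
\[
\tilde g_\theta(x,y)\coloneqq(\Pi_{t_\ell}|f_\theta|^2)(x+\sigma y)+2\sigma^{-1}y\cdot(\Pi_{t_\ell}f_\theta)(x+\sigma y)
\]
if $t_\ell\le1$, and $\tilde g_\theta\coloneqq0$ otherwise. The algorithm minimizes
\[
\widetilde L(\theta)\coloneqq\frac1n\sum_{i=1}^n\E_Y[\tilde g_\theta(X_i,Y)]+\widehat E[g_\theta-\tilde g_\theta]\,.
\]
We have $p(t_\ell)\ge\ell^{d+2}p(r)$. By \eqref{eq:count}, the number of interpolation nodes needed is at most $C\sum_\ell\ell^d/p(t_\ell)\lesssim N$. Thus $CN$ queries determine $\widetilde L$.

Conditionally on the $X_i$, the mean of $\widetilde L$ is $\bar L$. On $A_\ell$, the residual $g_\theta-\tilde g_\theta$ is bounded by $C\ell^Cr^\beta/\sigma$. This follows from \eqref{eq:interp} if $t_\ell\le1$, and from $1\le t_\ell^\beta$ otherwise. Its Lipschitz constant in $\theta$ is at most $C\ell^C/\sigma$. Conditional symmetrization, Lemma \ref{lemma:chain}(a) with $D=N$, and \eqref{eq:shell} give
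\[
\E\sup_\Theta|\widetilde L-\bar L|\lesssim\sigma^{-1}r^\beta\sqrt{\min\{1,k\log(e/r)/N\}}\le T_4\,.
\]
Together with the first bound in \eqref{eq:two}, this proves the upper bound.

\emph{A Bayesian inequality.} Both lower bounds use a random instance whose risk has the form
\[
L(\theta)=L_0+\sum_{j\le K}\big(\cos\alpha_j(\theta),\sin\alpha_j(\theta)\big)\cdot W_j\,,\qquad W_j=(W_{j,1},W_{j,2})\in\R^2\,.
\]
By Lemma \ref{lemma:code}, $\min_\Theta L\le L_0-\sum_j|W_{j,1}|$. If $\tilde\theta$ is measurable with respect to a $\sigma$-algebra $\mathcal I$, conditioning on $\mathcal I$ therefore gives
\begin{align}\label{eq:bayes}
\E[\Ex(\tilde\theta)]\ge\sum_{j\le K}\Big(\E|W_{j,1}|-\E\big|\E[W_j\mid\mathcal I]\big|\Big)\,.
\end{align}

\emph{The lower bound $T_1$.} Take $r=r_0$, $K=J\wedge K_r\gtrsim u$, and the model \eqref{eq:model} with $\delta=0$. Let $\psi_i\coloneqq(r/a)\bar h_i$. These functions have mean zero under $P$. Since the centers are $2r$-separated and $\rho=r$, we have $\sum_i|\psi_i|\lesssim\sum_iw_i\lesssim1$ pointwise. For independent uniform signs $\varepsilon_i$ and a small constant $\tau_0$, the distribution
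\[
dP_\varepsilon\coloneqq\Big(1+\tau\sum_{i\le K}\varepsilon_i\psi_i\Big)dP\,,\qquad\tau\coloneqq\tau_0\sqrt{u/n}\le\tau_0\,,
\]
is therefore admissible. Its risk has the required form, with $W_j=\tau\sum_i\varepsilon_iE_P[\psi_i\,(\bar h_j,\bar h_j')]$. Conditioning on $\varepsilon_j$ and using Lemma \ref{lemma:bumps}(c),
\[
\E|W_{j,1}|\ge\tau E_P[\psi_j\bar h_j]\ge c\,\tau a/(ru)\,.
\]

The model is not random, so we may let $\mathcal I$ be generated by the samples and the algorithm's random seed. If $\varepsilon$ and $\varepsilon'$ differ only in coordinate $i$, then $\chi^2(P_\varepsilon\|P_{\varepsilon'})\le8\tau^2E_P[\psi_i^2]\lesssim\tau_0^2/n$. By Pinsker's inequality, their $n$-fold products are within $C\tau_0$ in total variation.

The quantity $\E|\E[\varepsilon_i\mid\mathcal I]|$ is the total variation distance between the laws of the sample given $\varepsilon_i=1$ and given $\varepsilon_i=-1$. By convexity it is at most $C\tau_0$. Thus, by Lemma \ref{lemma:bumps}(b),
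\[
\E\big|\E[W_j\mid\mathcal I]\big|\le C\tau_0\tau\,E_P\Big[(|\bar h_j|+|\bar h_j'|)\sum_i|\psi_i|\Big]\le C\tau_0\,\tau a/(ru)\,.
\]
For small $\tau_0$, \eqref{eq:bayes} gives $\mathcal M(B)\gtrsim\tau a/r\asymp T_1$ for every $B$.

\emph{The lower bound $T_4$.} By Lemma \ref{lemma:scales}(c) we may assume $N\sigma^{d_*}>1$. Let $\Lambda\ge1$; the constants below do not depend on $\Lambda$ until it is fixed. Take $r=\sigma(\Lambda N\sigma^{d_*})^{-1/d}$. Then $\rho=\sigma$, $p=1/(\Lambda N)$ and $J\gtrsim\Lambda N$. Put $\mu\coloneqq ap/\sigma$.

We first choose the data distribution. For independent uniform signs $\gamma_Q$, let $dP'/dP$ be proportional to $1+\frac13\sum_{Q\in\mathcal Q}\gamma_Q1_Q$. This density lies in $[1/2,2]$. The vectors $\mu_i\coloneqq E_{P'}[(\bar h_i,\bar h_i')]$ satisfy $|\mu_i|\le C\mu$, by Lemma \ref{lemma:bumps}(b). By part (a) of that lemma, their first coordinates satisfy
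\[
|\mu_{i,1}|\ge\frac14\Big|\sum_{Q\in\mathcal Q}\gamma_Q\int_Q\bar h_i\,dP\Big|\,.
\]
By part (c), the term $Q=Q_i$ has size at least $c\mu$. The sum of the other terms is symmetric and independent of it. Hence $|\mu_{i,1}|\ge c\mu/4$ with probability at least $1/2$. Fix $P'$ so that this holds for at least $J/2$ indices.

Let $K=N\wedge K_r$. For large $\Lambda$, these indices contain disjoint groups $I_1,\dots,I_K$, each of size at least $c\Lambda N/K$. With new independent uniform signs $\varepsilon_i$, consider the random model
\[
f_\theta=\sum_{j\le K}\sum_{i\in I_j}\varepsilon_i\varphi_i\,\big(\cos\alpha_j(\theta)\,\nu_i+\sin\alpha_j(\theta)\,\nu_i'\big)\,.
\]
It satisfies Assumption \ref{as:model}, and its risk has the required form with $W_j=\sum_{i\in I_j}\varepsilon_i\mu_i$. Khintchine's inequality gives
\[
\sum_{j\le K}\E|W_{j,1}|\ge c\mu\sqrt{\Lambda NK}\,.
\]

All derivatives of $\varphi_i$ up to order $\beta$ vanish outside the open ball of radius $r$ about $z_i$, and these balls are disjoint. The answer to a query thus depends on at most one sign. Let $\mathcal I$ be generated by the samples, the seed, and the signs touched by the $N$ queries.

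At every stage the untouched signs remain independent and uniform. The conditional mean of $(W_1,\dots,W_K)\in\R^{2K}$ is therefore a martingale that starts at $0$ and has $N$ increments, each of length at most $C\mu$. Orthogonality of the increments and the Cauchy--Schwarz inequality give
\[
\sum_{j\le K}\E\big|\E[W_j\mid\mathcal I]\big|\le C\mu\sqrt{NK}\,.
\]
Now fix a sufficiently large constant $\Lambda$. By \eqref{eq:bayes},
\[
\mathcal M(N)\gtrsim\mu\sqrt{NK}\asymp\sigma^{-1}r^\beta\sqrt{K/N}\,.
\]
Since $r\le\sigma$ and $r^{-d}\ge N$, we have $K_r\gtrsim k\log(eN/\sigma)$. The right-hand side is therefore at least $cT_4$.
\end{proof}

\section{Application to Score-Based Generative Models}\label{sec:app}
We first return to the setting of \cite[Theorem 4.1]{birrell26}. The objective there has the form
\begin{align}\label{eq:multi}
\sum_j\eta_j\big|s^\theta(b_jx+\tilde\sigma_jy,t_j)+\tilde\sigma_j^{-1}y\big|^2\,,
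\end{align}
with finitely many timesteps $t_j$ and fixed $\eta_j,b_j,\tilde\sigma_j>0$. For a minimizer with optimization error at most $\epsilon^{\mathrm{opt}}$, that theorem states that
\begin{align}\label{eq:conc}
\Prb\big(\text{excess risk}\ge\epsilon+2R+\epsilon^{\mathrm{opt}}\big)\le\exp\Big(-n\sup_{0\le t<\lambda_m^{\mathrm{DSM}}}\{t\epsilon/2-\xi_m^{\mathrm{DSM}}(t)\}\Big)
\end{align}
for all $\epsilon>0$. The quantities $\lambda_m^{\mathrm{DSM}}$ and $\xi_m^{\mathrm{DSM}}$ are defined there, and $R$ has the order \eqref{eq:birrell} when $\Theta$ is a unit ball in $\R^k$. The proof in \cite{birrell26} establishes \eqref{eq:conc} for every $R\ge\E[\phi_{1/2}]$, where $\phi_{1/2}$ is the average of the two one-sided uniform deviations of \eqref{eq:multi}.

\begin{corollary}\label{cor:fixed}
Assume the hypotheses of \cite[Theorem 4.1]{birrell26}, with $\Theta$ the closed unit ball of a norm on $\R^k$, $\beta=k'+1$ and $d>2\beta$. Then \eqref{eq:conc} holds with $R=CR_*$, where
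\begin{align}\label{eq:fixed}
R_*\coloneqq\frac1{\sqrt n}+\frac{\min\{k\log(ek),\,nm\}^{\frac12-\frac\beta d}}{\sqrt{nm}}\,.
\end{align}
Conversely, let $P$ be sub-Gaussian and satisfy Assumptions \ref{as:data} and \ref{as:frostman}. For all $n,m,k$ there is a score model, satisfying those hypotheses with constants independent of $n,m,k$, whose empirical minimizers have excess risk at least $cR_*$ with probability at least $c$. Here $c$ and $C$ may also depend on the schedule $(\eta_j,b_j,\tilde\sigma_j)$.
\end{corollary}
\begin{remark}
The rate $n^{-1/2}$ is reached exactly when $m\gtrsim\min\{(k\log(ek))^{1-2\beta/d},\,n^{d/(2\beta)-1}\}$. For models of unrestricted size, even the rate $n^{-\beta/d_*}$ requires $m\gtrsim n^{d/d_*-1}$.
\end{remark}
\begin{proof}
Put $x'=b_jx/\tilde\sigma_j$ and $f_\theta(z)=\tilde\sigma_js^\theta(\tilde\sigma_jz,t_j)$. The $j$th term of \eqref{eq:multi} becomes $\eta_j\tilde\sigma_j^{-2}|f_\theta(x'+y)+y|^2$, which is our problem with $\sigma=1$.

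The hypotheses of \cite{birrell26} require sub-Gaussian data, polynomially bounded derivatives up to order $\beta$, and a polynomially bounded Lipschitz constant in $\theta$. Hence Assumption \ref{as:model} holds, and Assumption \ref{as:data} holds with $d_*=d$. Terms that do not depend on $\theta$ cancel in $\phi_{1/2}$. Thus $\phi_{1/2}\le\sum_j\eta_j\tilde\sigma_j^{-2}\Delta_j$, where $\Delta_j$ is the uniform deviation of the $j$th rescaled problem. At $\sigma=1$ we have $u=1$ and $\Psi\asymp R_*\le2$, so Theorem \ref{thm:upper} gives $\E[\phi_{1/2}]\lesssim R_*$.

For the converse, use the rescaled model of Theorem \ref{thm:lower} at time $t_1$ and set $s^\theta=0$ at all other times.
\end{proof}

Next we let the noise level vary. Write $n_\sigma\coloneqq n\sigma^{d_*}$. Up to constants, this is the expected number of training samples within distance $\sigma$ of a typical data point.

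\begin{corollary}\label{cor:threshold}
Let $k\ge nm$ and $m_*\coloneqq\max\{n_\sigma^{-2/d_*},\,n_\sigma^{d/(2\beta)-1}\}$. Then
\[
\Psi\asymp\begin{cases}
n^{-(\beta-1)/d_*}\big(1+(m_*/m)^{1/2}\big)&\text{if }n_\sigma\le1\,,\\[2pt]
\sigma^{\beta-1}n_\sigma^{-1/2}\big(1+(m_*/m)^{\beta/d}\big)&\text{if }n_\sigma\ge1\,.
\end{cases}
\]
The minimax rate $T_1+T_4$ has order $n^{-(\beta-1)/d_*}$ in the first case and order $\Psi$ in the second.
\end{corollary}
\begin{remark}
Independent noise thus gives the full benefit of reuse exactly when $m\gtrsim m_*$. At $\sigma=n^{-1/d_*}$, reuse improves the worst-case error by at most a constant factor. Below that noise level, one antithetic pair replaces $m_*$ independent draws. Above it, ordinary DSM is optimal in order among all algorithms with the same number of queries.
\end{remark}
\begin{proof}
Here $v=N$ and $T_4=T_3$. If $n_\sigma\le1$, then $u=n$ and $T_2/T_1=n_\sigma^{-1/d_*}m^{-1/2}$, while $T_3\lesssim T_1$ by Lemma \ref{lemma:scales}(c). If $n_\sigma\ge1$, then $T_1=\sigma^{\beta-1}n_\sigma^{-1/2}$, $T_2=T_1/\sqrt m$ and $T_3=\sigma^{\beta-1}(n_\sigma m)^{-\beta/d}$.
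\end{proof}

The models in Section \ref{sec:lower} are not convex and do not contain the exact score. The hypotheses of \cite{birrell26} permit this, but the dependence of DSM on the ambient dimension does not rely on it. Let $\mathbf e_1,\mathbf e_2$ be the first two coordinate vectors.

\begin{proposition}\label{prop:example}
Let $\sigma=1$, $k=N+1$, and let $P$ be the standard Gaussian distribution on the line $\R\mathbf e_1$. There is a model satisfying Assumption \ref{as:model} with $M=2$, $q=1$ such that $\{f_\theta:\theta\in\Theta\}$ is convex and contains the exact score $s$ of $X+Y$. With probability at least $c$, every empirical minimizer satisfies
\[
\E_{X,Y}\big|f_{\hat\theta}(X+Y)-s(X+Y)\big|^2\ge c\,(nm)^{-\beta/d}\,.
\]
\end{proposition}
\begin{proof}
We have $s(z)=-z+\frac12(z\cdot\mathbf e_1)\mathbf e_1$. Hence $2(s(x+y)+y)=(y_1-x_1)\mathbf e_1$ for $x\in\R\mathbf e_1$. Let $r=N^{-1/d}/4$, and place $N$ bumps \eqref{eq:bump} in $[0,1]^d$ with centers at least $2r$ apart. Put $\xi_j\coloneqq\widehat E[(y_1-x_1)\varphi_j(x+y)]$ and $G\coloneqq\sum_j|\xi_j|$.

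Fix $j$ and one of the $N$ sample pairs $(x,y)$. With probability at least $c/N$, it has $x_1\in[1,2]$ and $x+y\in B(z_j,r/2)$, which forces $y_1-x_1\le-1$. Given this pair and all the $X_i$, each other noised point lies in $B(z_j,r)$ with probability at most $(2r)^d\le1/(2N)$. So with conditional probability at least $1/2$, none of them does.

The resulting events are disjoint for different pairs, and on each of them $|\xi_j|\gtrsim a/N$. Thus $\E|\xi_j|\gtrsim a/N$ and $\E[G]\gtrsim a$. Also $G\le a\widehat E|y_1-x_1|$, so $\|G\|_{L^2}\le\sqrt2\,a$. By the Paley--Zygmund inequality, $\Prb(G\ge c_1a)\ge c_1$ for some $c_1\in(0,1)$ that does not depend on $a_0$.

Decrease $a_0$ so that $a\le c_1/8$, and let $\delta=c_1a/8$. For $\theta=(\theta_0,\dots,\theta_N)\in[-1,1]^{N+1}$, define
\[
f_\theta\coloneqq s+|\theta_0|\Big(\sqrt\delta\,\mathbf e_2+\sum_{j=1}^N\theta_j\varphi_j\,\mathbf e_1\Big)\,.
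\]
This model satisfies Assumption \ref{as:model} with $M=2$, $q=1$. Its range is an affine image of the convex set $\{(t,b):\max_j|b_j|\le t\le1\}$, and $f_0=s$. Moreover,
\[
\widehat L(\theta)-\widehat L(0)=\widehat E\big[|(f_\theta-s)(x+y)|^2\big]+|\theta_0|\sum_j\theta_j\xi_j\,.
\]
This is at least $-G/2$ when $|\theta_0|\le1/2$. On the event $G\ge c_1a$, its minimum is at most $\delta+a^2-G<-G/2$. Every minimizer then has $|\hat\theta_0|>1/2$, so $|f_{\hat\theta}-s|^2\ge\delta/4\asymp N^{-\beta/d}$ everywhere.
\end{proof}

\section{Conclusion}
We have found the worst-case error of DSM over smooth parametric score models, and the least error attainable with a given number of model evaluations. Both are determined up to constants for all sample sizes, model sizes and noise levels $\sigma\le1$. At fixed noise, the bound of \cite{birrell26} can be lowered to \eqref{eq:fixed} and no further. The intrinsic dimension governs the dependence on the noise level, while the ambient dimension governs how many noise draws a large model needs.

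These are worst-case statements, and their constants depend on $d$. The derivative bounds on the model are held fixed as $\sigma\to0$, whereas the exact score of singular data becomes steep in that limit. Particular architectures may converge faster, and we have not determined the sharp rate for models that contain the exact score.

\appendix

\section{Construction of the Bump Functions}\label{app:bumps}
\begin{proof}[Proof of Lemma \ref{lemma:bumps}]
\emph{Centers.} Choose a constant $R$ with $P(B_R)\ge1/2$. Cover $\mathcal X_*\cap B_R$ by at most $C_1\rho^{-d_*}$ balls of radius $\rho/16$. Call such a ball \emph{heavy} if its mass is at least $\rho^{d_*}/(4C_1)$. The union of the heavy balls has mass at least $1/4$.

Select a maximal family of heavy balls whose centers are at mutual distance at least $3\rho$. The concentric balls of radius $4\rho$ cover all heavy balls. By Assumption \ref{as:frostman}, the family therefore has at least $c\rho^{-d_*}$ members.

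In each selected ball take a maximal set of points at mutual distance at least $2r$. Comparing volumes shows that this set has at least $(\rho/(32r))^d$ points. Let $z_1,\dots,z_J$ be all the points so obtained. Then $J\gtrsim\rho^{-d_*}/\lambda=1/p$. Points from different balls are at distance at least $3\rho-\rho/8\ge2r$.

\emph{Directions.} Fix $j$, and let $H$ be the selected ball containing $z_j$. Let $V$ be the orthogonal complement of the vectors $\nu_0$ and $\E[\nabla\varphi_j(X+\sigma Y)]$. Then $\dim V\ge d-2\ge3$, and any orthonormal pair $\nu_j,\nu_j'\in V$ satisfies (a).

For $\epsilon\le1/8$, consider the set of $x\in H$ such that the projection of $x-z_j$ onto $V$ has length at most $\epsilon\rho$. Since $\dim V^\perp\le2$, this set is covered by $C\epsilon^{-2}$ balls of radius $2\epsilon\rho$. Its mass is thus at most $C\epsilon^{d_*-2}\rho^{d_*}$. Fix a constant $\epsilon$ for which this is at most $\rho^{d_*}/(8C_1)$, and put $\eta\coloneqq\epsilon/(2\sqrt d)\le1/16$.

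Take an orthonormal basis of $V$. Each remaining $x\in H$ satisfies $\nu\cdot(x-z_j)\ge2\eta\rho$ for some $\nu$ among the basis vectors and their negatives. Hence one of these vectors, which we call $\nu_j$, satisfies
\[
P\big(\{x\in H:\nu_j\cdot(x-z_j)\ge2\eta\rho\}\big)\gtrsim\rho^{d_*}\,.
\]
Let $\nu_j'\in V$ be a unit vector orthogonal to $\nu_j$.

Let $\mathcal Q$ be a grid of half-open cubes of diameter $\eta\rho$. A bounded number of them meet the displayed set, so one of those, $Q_j$, has $P(Q_j)\gtrsim\rho^{d_*}$. By construction,
\begin{align}\label{eq:Qj}
|x-z_j|\le\rho/4\quad\text{and}\quad\nu_j\cdot(x-z_j)\ge\eta\rho\qquad\text{for }x\in Q_j\,.
\end{align}

\emph{Proof of (b).} Assumption \ref{as:frostman} gives $E_P[w_j]\le\sum_{\ell\ge1}e^{1-\ell}C_0(\ell\rho)^{d_*}\lesssim\rho^{d_*}$.

If $|x+\sigma y-z_j|\le r$, then $|x-z_j|\le\rho(1+|y|)$, and so $1\le w_j(x)e^{1+|y|}$. Such $y$ form a ball of radius $r/\sigma$. The Gaussian integral of $(1+|y|)^4e^{|y|}$ over any such ball is at most $C\min\{1,(r/\sigma)^d\}=C\lambda$. Therefore
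\[
\E\big[(1+|Y|)^4\,1_{|x+\sigma Y-z_j|\le r}\big]\lesssim\lambda w_j(x)\,.
\]
This gives the moment bounds on $h_j$, as well as $|\bar h_j|\lesssim(a/\sigma)\lambda w_j$. The gradient formula for $\bar h_j$ and $|\nabla\varphi_j|\lesssim a/r$ give $|\bar h_j|\lesssim(a/r)\lambda w_j$. The smaller of these two bounds is the one claimed. The same argument applies to $\bar h_j'$.

\emph{Proof of (c).} Fix $x\in Q_j$. Let $Z=x+\sigma Y$ and $t(z)\coloneqq\nu_j\cdot(z-z_j)$, and consider the events
\[
E_+\coloneqq\{|Z-z_j|\le r/2,\ t(Z)\ge\eta r\}\,,\qquad E_-\coloneqq\{|Z-z_j|\le r/2,\ \nu_j\cdot Y\le-\eta\}\,.
\]
We claim that $\Prb(E_\pm)\gtrsim\lambda$. If $r\ge\sigma$, then by \eqref{eq:Qj} the event $E_\pm$ contains $\{|Y|\le1/4,\ \pm\nu_j\cdot Y\ge\eta\}$. If $r<\sigma$, then by \eqref{eq:Qj} the event $E_-$ contains $\{|Z-z_j|\le r/2,\ t(Z)\le0\}$. In that case each of $E_\pm$ contains the event that $Z$ falls in a set of volume at least $cr^d$ within distance $\sigma$ of $x$. The density of $Z$ is at least $c\sigma^{-d}$ there, which proves the claim.

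On $E_-$ we have $h_j(x,Y)\le-ca/\sigma$. On the event $\{\nu_j\cdot Y\ge0\}$, of probability $1/2$, we have $h_j(x,Y)\ge0$. The variance is half the mean squared difference of two independent copies, so $\operatorname{Var}(h_j(x,Y))\gtrsim(a/\sigma)^2\lambda$.

For the mean, note that
\[
\nu_j\cdot\nabla\varphi_j(z)=-2(\beta+1)\,a\,r^{-2}\,t(z)\,(1-|z-z_j|^2/r^2)_+^\beta
\]
is odd under reflection in the hyperplane $\{t=0\}$. Reflecting a point $z$ multiplies the density of $Z$ at that point by $e^{-2t(x)t(z)/\sigma^2}$. Hence
\[
-\bar h_j(x)=2\,\E\Big[|\nu_j\cdot\nabla\varphi_j(Z)|\,\big(1-e^{-2t(x)t(Z)/\sigma^2}\big)\,1_{t(Z)>0}\Big]\,.
\]
The integrand is nonnegative. On $E_+$ we have $|\nu_j\cdot\nabla\varphi_j(Z)|\gtrsim a/r$ and $t(x)t(Z)/\sigma^2\ge\eta^2\rho r/\sigma^2\ge\eta^2r/\rho$. Since $r/\rho\le1$, it follows that $-\bar h_j(x)\gtrsim(a/r)(r/\rho)\lambda=a\lambda/\rho$.
\end{proof}

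\section{Comparison of the Scales}\label{app:scales}
\begin{proof}[Proof of Lemma \ref{lemma:scales}]
(a) We have $\log(e/r_0)\asymp\log(eu)$. The inequality $u\le k\log(eu)$ is trivial if $u\le k$, and follows from $u\le k\log(ek)$ otherwise. If $u=k\log(ek)$, then $k\log(eu)\le2u$.

(b) We have $\max\{1/\sigma,v^{1/d}\}\le1/r_1\le v/\sigma$, so $\log(e/r_1)\asymp\log(ev/\sigma)$. As in (a), $v\le k\log(ev/\sigma)$. Conversely, $v\le ek^2/\sigma$ gives $\log(ev/\sigma)\le2\log(ek/\sigma)$.

(c) Since $v/N\le(n\wedge v)/n$, we have $T_3\le\sigma^{\beta-1}\sqrt{(n\wedge v)/n}$. Suppose $n\wedge v\le\sigma^{-d_*}$. If $u=n\wedge\sigma^{-d_*}$, then $n\wedge v\le u$ and so $T_3\le T_1$. Otherwise $u=k\log(ek)$. The function $t\mapsto t^{2\beta-2}\log(ek/t)$ increases on $(0,1]$, so
\[
\sigma^{2\beta-2}v\le r_0^{2\beta-2}\,k\log(ek/r_0)\lesssim r_0^{2\beta-2}u\,,
\]
and again $T_3\lesssim T_1$.

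Finally, if $N\le\sigma^{-d_*}$, then $\log(eN/\sigma)\lesssim\log(ek/\sigma)$. Hence $T_4\lesssim\sigma^{\beta-1}\sqrt{v/N}=T_3\lesssim T_1$.
\end{proof}

\end{document}
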